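# A Finite-Sample Least Favorable Coupling for Distributional Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal bootstrap of Imbens and Menzel (2018) re-randomizes a population in which treatment preserves ranks. That coupling is least favorable in the convex order, which justifies the resulting confidence statements only asymptotically. We show that for Smirnov's statistic it is least favorable for the tail probabilities themselves. Consider a completely randomized experiment with two arms of equal size and arbitrary real potential outcomes. Once the arm size exceeds an absolute constant, which we do not compute, the largest one-sided error in the estimated difference of distribution functions obeys Smirnov's exact tail bound at every level up to 1/8. At every arm size, the bound is exceeded by less than 0.001 at or beyond the usual two-sided 5% critical value. In these experiments the classical tables therefore give finite-sample tests of stochastic dominance, and confidence bands for distributional and quantile effects, with no restriction on effect heterogeneity.

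## 1. Introduction

The randomization distribution of a causal estimator depends on how the two potential outcomes are paired across units, and an experiment never shows both outcomes of a unit. Fisher's tests resolve this difficulty by hypothesizing every unit-level effect. Imbens and Menzel (2018) resolve it by simulating from a least favorable pairing. For the average treatment effect this is the isotone, or rank-preserving, coupling. Their approach allows arbitrary heterogeneity, but it gives up the finite-sample guarantee.

This paper shows that for inference on the whole outcome distribution, and with arms of equal size, one can have both. Let $F_0,F_1$ be the distribution functions of the potential outcomes among the $n=2m$ units, and let $\hat F_0,\hat F_1$ be the empirical distribution functions of the two arms. We prove that for every population

$$
\mathrm{pr}\Big(\sup_y\big\{\hat F_1(y)-\hat F_0(y)-F_1(y)+F_0(y)\big\}\ge \frac km\Big)\le\binom{2m}{m+k}\Big/\binom{2m}{m}, \tag{1.1}
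$$

provided that the right side is at most $1/8$ and $m$ exceeds an absolute constant. Equality holds when treatment has no effect and there are no ties, so the bound cannot be improved. For all $m$ we prove (1.1) up to an explicit remainder that is small at conventional levels.

Inequality (1.1) is a design-based counterpart of the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) and Massart (1990). Applied to ranks, it says that the isotone coupling exactly minimizes the coverage of a one-sided band for quantile treatment effects, for any marginal distributions without ties.

We do not treat unequal arms or sampling from a larger population. Whether (1.1) holds at conventional levels for every $m$, with no remainder, is left open.

### 1.1. Convex Order and Tail Probabilities

Lemma B.1 of Imbens and Menzel (2018) shows that the isotone coupling maximizes the expectation of each convex function of the difference in means. The probability of missing the estimand is not such an expectation. A central limit theorem closes the gap in the limit. It cannot give an exact inequality, because for couplings close to the isotone one the loss of variance is smaller than the approximation error.

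Those couplings are also the main difficulty in (1.1). We handle them by a reflection argument for a walk in which each random sign is used twice, once at each potential outcome of a unit. This walk need not be Markov, and the usual reflection principle does not apply to it. In fact (1.1) can fail at large levels (Example 4.1).

### 1.2. Notation

The potential outcomes $Y_i(0),Y_i(1)$, $i=1,\dots,n$, are fixed real numbers. We observe the treatment $W_i\in\{0,1\}$ and the outcome $Y_i:=Y_i(W_i)$.

**Assumption 1.1 (Balanced Complete Randomization).** The population has $n=2m$ units, and the treated units form a uniformly random subset of size $m$.

We write $\mathrm{pr}$ for probabilities under this design. For $w=0,1$, let

$$
F_w(y):=\frac1n\sum_{i=1}^n1\{Y_i(w)\le y\},\qquad \hat F_w(y):=\frac1m\sum_{i:W_i=w}1\{Y_i\le y\},
$$

and let $y_1(w)\le\dots\le y_n(w)$ be the ordered values of $Y_i(w)$. The estimand is $\Delta:=F_1-F_0$, and its estimator is $\hat\Delta:=\hat F_1-\hat F_0$. We put

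$$
D^+:=\sup_y\{\hat\Delta(y)-\Delta(y)\},\qquad D^-:=\sup_y\{\Delta(y)-\hat\Delta(y)\}.
$$

Throughout, $k$ is a positive integer and $\alpha_{m,k}:=\binom{2m}{m+k}/\binom{2m}{m}$.

## 2. The Causal Bootstrap for Distributional Treatment Effects

### 2.1. The Randomization Distribution of the Estimator

Let $s_i:=2W_i-1$, so that $\sum_is_i=0$. Then

$$
Z(y):=n\{\hat\Delta(y)-\Delta(y)\}=\sum_{i=1}^ns_i\big(1\{Y_i(0)\le y\}+1\{Y_i(1)\le y\}\big). \tag{2.1}
$$

Reversing all signs shows that $D^+$ and $D^-$ have the same distribution.

Without treatment effects or ties, $Z/2$ is a simple random walk conditioned to end at zero. In that case $\mathrm{pr}(D^+\ge k/m)=\alpha_{m,k}$ (Gnedenko and Korolyuk, 1951). The number $\alpha_{m,k}$ is nonincreasing in $k$, and it tends to $e^{-2z^2}$ when $k/\sqrt n\to z$ (Smirnov, 1939).

In general $Z$ is the sum of two such walks, which take the same steps in different orders. If the sum reaches $2k$, one of them reaches $k$. This gives the elementary bound $2\alpha_{m,k}$. A two-sided 95% band based on it needs about 19% more units than Smirnov's band to reach the same width in large samples.

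### 2.2. Least Favorable Coupling for Smirnov's Statistic

Let $\bar\alpha_{m,k}$ be the maximum of $\mathrm{pr}(D^+\ge k/m)$ over all populations of size $2m$. By Section 2.1, $\alpha_{m,k}\le\bar\alpha_{m,k}\le2\alpha_{m,k}$.

**Theorem 2.1 (Least Favorable Population).** Suppose that Assumption 1.1 holds.

(a) There is an absolute constant $m_0$ such that, whenever $m\ge m_0$ and $\alpha_{m,k}\le1/8$,

$$
\bar\alpha_{m,k}=\alpha_{m,k}.
$$

(b) For every $m$, if $z:=k/\sqrt n\ge1$, then

$$
\bar\alpha_{m,k}\le\alpha_{m,k}+\exp\Big\{-2\,\frac{k+1}{k+2}\Big(2z-\frac38\Big)\Big(2z-\frac{25}{24}\Big)\Big\}.
$$

If $z\ge1.36$, then $\bar\alpha_{m,k}<\alpha_{m,k}+0.001$.

The value $1.36$ is the usual two-sided 5% critical value. The constant $m_0$ depends neither on the level nor on the population.

To state the result in terms of couplings, define

$$
K^+:=\max_{1\le j\le n}\big\{\hat F_1(y_j(1))-\hat F_0(y_j(0))\big\}.
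$$

This is the largest discrepancy between the arms along the population quantile–quantile curve.

**Corollary 2.1 (Least Favorable Coupling).** Under the conditions of Theorem 2.1(a), fix marginals $F_0$ and $F_1$, each with $n$ distinct values. Among all couplings of these marginals, $\mathrm{pr}(K^+\ge k/m)$ is maximized by the isotone coupling, and the maximum is $\alpha_{m,k}$.

Every rank-preserving population without ties gives $K^+$ the same distribution. A causal bootstrap that re-randomizes such a population therefore has no error from estimating the marginals. By Corollary 2.1, and under its conditions, it is also conservative for every coupling.

### 2.3. Related Literature

Aronow, Green and Lee (2014) use the isotone coupling to bound the variance of the difference in means. Imbens and Menzel (2018) and Yu, Zhu and Liu (2024) build bootstrap procedures on it. Wu and Ding (2021) and Cohen and Fogarty (2022) construct randomization tests that are exact under a sharp null and asymptotically valid under weaker ones. Under heterogeneous effects, all these coverage and size guarantees are asymptotic.

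The closest finite-sample results are of three kinds.

- Caughey, Dafoe, Li and Miratrix (2021) show that many randomization tests remain valid when every unit-level effect has the same sign. The preprint *Permutation Tests for Compatibility* (2026) passes through a similar unit-level restriction to treat independent samples.
- Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove weak-null validity results for Fisher's exact test and McNemar's test, which concern binary outcomes. They also give a doubling rule for one-sided p-values.
- Sandoval, Balakrishnan, Feller, Jordan and Waudby-Smith (2026) and Freidling (2026) use concentration inequalities to obtain intervals for the average effect on a bounded outcome.

We know of no earlier result that identifies the exact worst case of Smirnov's statistic over finite populations.

Several ingredients of the proof are borrowed. Reflection of the unused signs is the device of Gnedenko and Korolyuk (1951). The idea that monotonicity can replace the martingale property in a stopping argument comes from Newman and Wright (1982). We also use mixtures of likelihood ratios (Robbins, 1970), the martingale of Serfling (1974), and the inequality of Ehrhard (1983). The new steps are identity (5.2), the weights in Lemma 5.1, and the mixture that removes the remainder in Proposition 5.2.

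### 2.4. Comparison to Tests of Fisher's Sharp Null

Fisher's sharp null consists of two statements: the marginals are equal, and the coupling is isotone. Theorem 2.1 shows that Smirnov's test does not need the second.

Indeed, suppose only that $F_1(y)\le F_0(y)$ for all $y$. Then $\sup_y\hat\Delta(y)\le D^+$, so the test that rejects when $\sup_y\hat\Delta(y)\ge k/m$ has size at most $\bar\alpha_{m,k}$. This hypothesis allows treatment to help some units and harm others. Likewise, the two-sided test of $F_0=F_1$ has size at most $2\bar\alpha_{m,k}$.

These statements do not follow from the validity of the test under independent sampling. That argument averages over populations, whereas here the population is fixed.

## 3. Confidence Bands

The procedure requires no simulation. One chooses $k$ from the values $\alpha_{m,k}$ and forms the sets below. Let $X_{(1)}\le\dots\le X_{(m)}$ be the treated outcomes, with $X_{(j)}:=-\infty$ for $j\le0$ and $X_{(j)}:=\infty$ for $j>m$.

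**Corollary 3.1 (Validity of Confidence Bands).** Under Assumption 1.1, each of the following statements holds with probability at least $1-2\bar\alpha_{m,k}$, for every population.

(i) For all $y$, $|\hat\Delta(y)-\Delta(y)|<k/m$.

(ii) For all nondecreasing $g:\mathbb R\to[0,1]$, the difference in arm means of $g(Y_i)$ is within $k/m$ of $n^{-1}\sum_i\{g(Y_i(1))-g(Y_i(0))\}$.

(iii) For all $j$, the quantile treatment effect at $u=y_j(0)$ satisfies

$$
X_{(m\hat F_0(u-)-k+1)}-u\ \le\ y_j(1)-y_j(0)\ \le\ X_{(m\hat F_0(u)+k)}-u.
$$

For example, suppose that $k\ge1.36\sqrt n$ and $\alpha_{m,k}\le0.025$. Then coverage is at least $0.948$ for every $m$, and at least $0.95$ for $m\ge m_0$. The band in (iii) is the one that Doksum (1974) and Doksum and Sievers (1976) proposed for independent samples.

The theorem also applies to a partially identified parameter. For fixed $d$, the share of units whose effect exceeds $d$ is at least $\sup_y\{F_0(y)-F_1(y+d)\}$ (Makarov, 1982; Fan and Park, 2010). Apply Theorem 2.1 to the outcomes $(Y_i(0),Y_i(1)-d)$. It shows that the sample analog minus $k/m$ is a lower confidence limit for this bound, with error probability at most $\bar\alpha_{m,k}$.

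## 4. The Role of the Level and the Design

Some restriction on the level is necessary, even when the marginals are equal.

**Example 4.1.** Let $Y_i(0)=i$ and $Y_i(1)=n+1-i$. For integer $j$, $Z(j)$ is even and $Z(n-j)=-Z(j)$. Hence $D^+\ge1/m$ unless $s_i=-s_{n+1-i}$ for all $i$. For every $m\ge5$,

$$
\mathrm{pr}(D^+\ge1/m)=1-2^m\Big/\binom{2m}{m}>\frac m{m+1}=\alpha_{m,1}.
$$

This failure comes from fixing the arm sizes. Write $\mathbb P$ and $\mathbb E$ for probabilities and expectations when the $s_i$ are independent fair signs. In that design, the sum in (2.1) is $n$ times the error of the Horvitz–Thompson estimator $\tilde\Delta(y):=\frac2n\sum_is_i1\{Y_i\le y\}$.

**Proposition 4.1 (Independent Assignment).** Suppose that treatment is assigned by independent fair coins. For every $n$, every $k$ and every population,

$$
\mathbb P\Big(\sup_y\{\tilde\Delta(y)-\Delta(y)\}\ge\frac{2k}n\Big)\le\mathbb P\Big(\max_{j\le n}\sum_{i\le j}s_i\ge k\Big).
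$$

Equality holds when there are no treatment effects and no ties.

## 5. Finite Sample Theory

### 5.1. A Reflection Identity

List the $2n$ potential outcomes in increasing order, breaking ties in a fixed way. At time $t=0,\dots,2n$, call a unit *waiting*, *open* or *closed* according to whether zero, one or two of its outcomes are among the first $t$. These sets are not random. We use the following notation:

- $f_t$ and $o_t$ are the numbers of waiting and open units, and $r_t:=f_t+o_t$;
- $O_t$ and $C_t$ are the sums of the signs of the open and the closed units;
- $Z_t:=2C_t+O_t$ and $x_t:=2k-C_t$;
- $T$ is the first time at which $Z_t\ge2k$, with $T=\infty$ if there is none.

Every value of $Z(y)$ is a value of $Z_t$, so $\{D^+\ge k/m\}\subset\{T<\infty\}$.

Let $\Sigma:=\sum_is_i$, and let $b_r(x)$ be the probability that $r$ independent fair signs sum to $x$. Complete randomization is $\mathbb P$ conditioned on $\Sigma=0$. Hence

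$$
\mathrm{pr}(T<\infty)=\frac{\mathbb P(T<\infty,\ \Sigma=0)}{b_n(0)},\qquad\alpha_{m,k}=\frac{b_n(2k)}{b_n(0)}. \tag{5.1}
$$

The process $Z_t$ moves in unit steps. On $\{T=t\}$ we therefore have $Z_t=2k$, so $o_t$ is even and $C_t+O_t=x_t$. By the symmetry of the waiting signs, on this event

$$
\mathbb P(\Sigma=0\mid\text{open and closed signs at time }t)=b_{f_t}(x_t). \tag{5.2}
$$

The right side depends only on the closed signs. This allows us to read the signs in the order in which the units close. A sign may have influenced $T$ before it is read, but the next lemma shows that this influence has a favorable direction.

**Lemma 5.1 (Stopping Inequality).** Let $R$ be the first time at which $(r_t,x_t)$ enters a given set, or $\infty$ if there is none. Let $\theta\in[-1,1]$ satisfy $\theta r_t\le x_t$ whenever $t<R$, and put

$$
G_t^\theta:=b_{r_t}(x_t)\prod_{i\text{ open at }t}(1+\theta s_i).
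$$

Then $\mathbb E\,G^\theta_{T\wedge R\wedge2n}\le b_n(2k)$.

### 5.2. Bounds on the Crossing Probability

Taking $\theta=0$ accounts for all crossings except those at which $x_t$ has become small. Let $S_j:=s_1+\dots+s_j$ and

$$
\beta_{m,k}:=\mathrm{pr}\big(S_j>2k-\sqrt{n-j}\ \text{ for some }0\le j\le n\big).
$$

This probability does not depend on the population.

**Proposition 5.1 (General Bound).** For all $m$, all $k$ and every population, $\mathrm{pr}(T<\infty)\le\alpha_{m,k}+\beta_{m,k}$.

A mixture over $\theta$ removes the remainder when few units are open at any one time.

**Proposition 5.2 (Few Open Units).** There is an absolute constant $\varepsilon>0$ with the following property. If $k\ge1.01\sqrt n$ and $\max_to_t\le\varepsilon k^2$, then $\mathrm{pr}(T<\infty)\le\alpha_{m,k}$.

In the remaining case the inequality is strict in the limit.

**Proposition 5.3 (Many Open Units).** Consider a sequence of populations with $n\to\infty$, $k/\sqrt n\to z\in[1,\infty)$ and $\liminf\max_to_t/n>0$. Then $\limsup\mathrm{pr}(T<\infty)<e^{-2z^2}$.

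Theorem 2.1 follows from these three propositions, as shown in Appendix B. Only Proposition 5.3 involves a limit, and it is the reason that $m_0$ is not explicit.

## Appendix A. Proofs for Section 5

We use three identities, all immediate from the formula for $b_r$:

$$
b_{r-1}(x-s)=b_r(x)\,(1+sx/r),\qquad r\ge1,\ s=\pm1, \tag{A.1}
$$

$$
\frac{b_r(x)}{b_{r-2}(x)}=\frac{r(r-1)}{r^2-x^2}=1+\frac{x^2-r}{r^2-x^2},\qquad\text{if }b_{r-2}(x)>0, \tag{A.2}
$$

$$
\frac{b_r(x+2)}{b_r(x)}=\frac{r-x}{r+x+2}\le\exp\Big\{-\frac{2(x+1)}{r+1}\Big\},\qquad\text{if }x\ge0,\ b_r(x)>0. \tag{A.3}
$$

Since $n$ is even, $r_t$, $C_t$ and $x_t$ have the same parity.

### A.1. Proof of Lemma 5.1

We have $G_0^\theta=b_n(2k)$. It suffices to show, for each $t<2n$, that

$$
\mathbb E\big[1\{T>t\}\,1\{R>t\}\,(G^\theta_{t+1}-G^\theta_t)\big]\le0.
$$

Suppose that unit $j$ opens at time $t+1$. The increment is $\theta s_jG^\theta_t$. The sign $s_j$ is independent of $G_t^\theta$ and of both indicators, so the expectation is zero.

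Suppose that unit $j$ closes at time $t+1$. By (A.1),

$$
G^\theta_{t+1}-G^\theta_t=s_j\Big(\frac{x_t}{r_t}-\theta\Big)b_{r_t}(x_t)\prod_{i\ne j\text{ open at }t}(1+\theta s_i).
$$

Neither the coefficient of $s_j$ nor $1\{R>t\}$ depends on $s_j$, and the coefficient is nonnegative on $\{R>t\}$. Each $Z_u$ is nondecreasing in $s_j$, so $1\{T>t\}$ is nonincreasing in $s_j$. Averaging over $s_j$ with the other signs fixed gives a nonpositive number. ∎

### A.2. Proof of Proposition 5.1

Let $R$ be the first time at which $x_t<\sqrt{r_t}$. On $\{T=t<R\}$ we have $x_t^2\ge r_t$, and $r_t-f_t$ is even. Thus (A.2) gives $b_{f_t}(x_t)\le b_{r_t}(x_t)$. By (5.2) and Lemma 5.1 with $\theta=0$,

$$
\mathbb P(T<R,\ \Sigma=0)\le\mathbb E\big[1\{T<R\}\,G^0_T\big]\le b_n(2k).
$$

Hence $\mathrm{pr}(T<R)\le\alpha_{m,k}$. The units close in a fixed order and the signs are exchangeable, so $\mathrm{pr}(R<\infty)=\beta_{m,k}$. ∎

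### A.3. Proof of Proposition 5.2

Set

$$
\delta:=\frac1{200},\qquad\eta:=\frac{\delta^3}{1536},\qquad L:=\frac4\delta\log\frac2\eta,\qquad\varepsilon:=\frac\delta{4L},\qquad a:=\frac4{\delta k}.
$$

The hypothesis on $k$ gives $n\le k^2$ and $(1-\delta)^2k^2-n\ge\delta k^2$. Let $R$ be the first time at which $C_t\ge(1+\delta)k$.

*Step 1: The mixture.* Let $\xi$ be a standard exponential variable. Define a random variable $\theta$, independent of the signs, as follows.

- With probability $\eta$, let $\theta=-a\xi$ if $a\xi\le1/2$, and $\theta=-1$ otherwise.
- With probability $1-\eta$, let $\theta$ equal the constant $\frac\eta{1-\eta}E[a\xi\,1\{a\xi\le1/2\}]$, which is at most $2\eta a$.

Then $|\theta|\le1/2$ unless $\theta=-1$. Since $E\xi^2=2$,

$$
P(\theta=-1)\le8\eta a^2\le\tfrac12,\qquad E[\theta\mid\theta>-1]=0,\qquad E[\theta^2\mid\theta>-1]\le8\eta a^2. \tag{A.4}
$$

Moreover,

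$$
P(\theta\le-\lambda)\ge\eta\,e^{-\delta k\lambda/4}\qquad\text{for }0\le\lambda\le1. \tag{A.5}
$$

For $t<R$ we have $x_t>k/2$ and $r_t\le k^2$, while $\theta\le2\eta a\le1/(2k)$. Lemma 5.1 therefore applies to every value of $\theta$. Let $\Lambda_t$ be the average over $\theta$ of $\prod_{i\text{ open at }t}(1+\theta s_i)$, and let $G_t:=b_{r_t}(x_t)\Lambda_t\ge0$. Then

$$
\mathbb E\,G_{T\wedge R\wedge2n}\le b_n(2k). \tag{A.6}
$$

*Step 2: Paths with $T=t<R$.* We drop the subscript $t$ and show that $G\ge b_f(x)$. This is clear if $o=0$ or $b_f(x)=0$, so assume otherwise.

Here $x^2-n\ge\delta k^2$. Each of the $o/2$ ratios (A.2) between $f$ and $r$ is thus at least $1+\delta k^2/n^2\ge1+\delta/k^2$. It follows that

$$
b_r(x)\ge b_f(x)\exp\{\delta o/(4k^2)\}.
$$

Next use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, Jensen's inequality and (A.4):

$$
\Lambda\ge(1-8\eta a^2)\,E\big[e^{\theta O-\theta^2o}\mid\theta>-1\big]\ge e^{-16\eta a^2-8\eta a^2o}\ge e^{-24\eta a^2o}.
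$$

Since $24\eta a^2=\delta/(4k^2)$, we obtain $G\ge b_f(x)$. By (5.2),

$$
\mathbb P(T<R,\ \Sigma=0)\le\mathbb E\big[1\{T<R\}\,G_T\big]. \tag{A.7}
$$

*Step 3: Paths with $R=t\le T$.* Fix signs of the units closed at time $t$ for which $R=t$. Then $C=\lceil(1+\delta)k\rceil\le2k$.

Regard $A:=\{T\ge t\}$ as an event in the signs of the $r$ remaining units. It is decreasing and depends only on the open signs. On $A$ we have $Z_t\le2k$, and hence $O\le-2\delta k$.

Let $\mathbb P_\theta$ make these $r$ signs independent with mean $\theta$, and let $\Sigma'$ be their sum. We claim that

$$
\mathbb P_0(A,\ \Sigma'=-C)\le b_r(x)\,E\big[\mathbb P_\theta(A)\big]. \tag{A.8}
$$

We may assume that $A$ is nonempty and $C\le r$. Put $\lambda:=C/r$.

Under $\mathbb P_{-\lambda}$, the number of positive signs is binomial with integer mean $(r-C)/2$. An integer mean of a binomial distribution is a median (Kaas and Buhrman, 1980), so $\mathbb P_{-\lambda}(\Sigma'\le-C)\ge1/2$. Given $\Sigma'$, the signs are uniformly arranged, and the conditional probability of a decreasing event is nonincreasing in $\Sigma'$. Therefore

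$$
\mathbb P_0(A,\ \Sigma'=-C)\le2\,b_r(C)\,\mathbb P_{-\lambda}(A). \tag{A.9}
$$

Also, $C^2-x^2=4k(C-k)\ge4\delta k^2$ and $\lambda\le2k/r$. By (A.3),

$$
b_r(x)\ge b_r(C)\exp\Big\{\frac{C^2-x^2}{2(r+1)}\Big\}\ge b_r(C)\,e^{\delta k\lambda/2}. \tag{A.10}
$$

We distinguish two cases, using in both that $\mathbb P_\theta(A)$ is nonincreasing in $\theta$.

If $\lambda\ge L/k$, then (A.5) and (A.10) show that the right side of (A.8) is at least

$$
\eta\,e^{\delta k\lambda/4}\,b_r(C)\,\mathbb P_{-\lambda}(A)\ge2\,b_r(C)\,\mathbb P_{-\lambda}(A).
$$

If $\lambda<L/k$, put $\lambda':=2L/k$. Since $A$ is nonempty, $2\delta k\le o\le\varepsilon k^2$. Thus $k\ge8L$ and $\lambda'\le1/4$. On $A$,

$$
\log\prod_{i\text{ open}}\frac{1-\lambda's_i}{1-\lambda s_i}\ge-(\lambda'-\lambda)O-o\lambda'^2\ge2\delta L-4\varepsilon L^2=\delta L.
$$

So $\mathbb P_{-\lambda'}(A)\ge e^{\delta L}\,\mathbb P_{-\lambda}(A)$. By (A.5) at $\lambda'$, and since $b_r(x)\ge b_r(C)$, the right side of (A.8) is at least

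$$
\eta\,e^{\delta L/2}\,b_r(C)\,\mathbb P_{-\lambda}(A)\ge2\,b_r(C)\,\mathbb P_{-\lambda}(A).
$$

In both cases (A.9) gives (A.8).

The right side of (A.8) is the conditional expectation of $1_AG_t$ given the closed signs. Averaging over those signs and summing over $t$,

$$
\mathbb P(R\le T,\ R<\infty,\ \Sigma=0)\le\mathbb E\big[1\{R\le T,\ R<\infty\}\,G_R\big]. \tag{A.11}
$$

Adding (A.7) and (A.11), and using (A.6), gives $\mathbb P(T<\infty,\ \Sigma=0)\le b_n(2k)$. The proposition follows from (5.1). ∎

### A.4. Proof of Proposition 5.3

Let $l_i$ and $u_i$ be the times at which unit $i$ opens and closes, divided by $2n$. Pass to a subsequence that attains the limit superior and along which the empirical distribution of $(l_i,u_i)$ converges weakly to some $\mu$. The two marginals of $\mu$ average to the uniform distribution on $[0,1]$. In particular they are continuous, so the joint distribution functions converge uniformly.

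For $t\in[0,1]$, define

$$
v_t(l,u):=\tfrac12\big(1\{l\le t\}+1\{u\le t\}\big),\qquad w_t(l,u):=\tfrac12\big(1\{l\le t\}-1\{u\le t\}\big).
$$

Then

$$
V_n(t):=\frac{Z_{\lfloor2nt\rfloor}}{2\sqrt n}=\frac1{\sqrt n}\sum_is_i\,v_t(l_i,u_i).
$$

The scores are bounded. By the finite-population central limit theorem (Hájek, 1960), the finite-dimensional distributions of $V_n$ converge to those of a centered Gaussian process $V$ with covariance $\mathrm{Cov}_\mu(v_t,v_{t'})$.

In any fixed order, the scaled partial sums of the signs converge to a Brownian bridge (Billingsley, 1968, Theorem 24.1). The process $V_n$ is the average of two such processes, each run with a clock that advances by at most $2h+1/n$ over an interval of length $h$. Hence $V_n$ is asymptotically equicontinuous. It converges weakly to $V$ in the uniform norm, and $V$ has continuous paths.

Let $U$ be an independent centered Gaussian process with covariance $E_\mu[w_tw_{t'}]$. It has continuous paths, being half the difference of two Brownian motions with continuous clocks. We have

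$$
E_\mu v_t=t,\qquad E_\mu[v_tv_{t'}+w_tw_{t'}]=\min(t,t'),
$$

so $V+U$ is a standard Brownian bridge. By the hypothesis on $o_t$, there is a $t_0$ with $\mathrm{Var}\,U(t_0)=\frac14\mu(l\le t_0<u)>0$.

For $h\in C[0,1]$, let $p(h):=P(\max(V+h)<z)$. Ehrhard's inequality (Ehrhard, 1983; Bogachev, 1998, Section 4.2) states that, for a Gaussian measure $\gamma$ and open convex sets $A,B$ of positive measure,

$$
\Phi^{-1}\big(\gamma(\tfrac12A+\tfrac12B)\big)\ge\tfrac12\Phi^{-1}(\gamma(A))+\tfrac12\Phi^{-1}(\gamma(B)).
$$

Here $\Phi$ is the standard normal distribution function. Apply this to the translates of $\{g:\max g<z\}$ by $\pm h$, and use $\Phi(d+e)+\Phi(d-e)\le2\max\{\Phi(d),\frac12\}$. This gives

$$
\tfrac12\{p(h)+p(-h)\}\le\max\{p(0),\tfrac12\}. \tag{A.12}
$$

If $p(h)$ or $p(-h)$ is zero, (A.12) holds trivially.

At $h=U$, the left side of (A.12) has expectation $1-e^{-2z^2}>1/2$. Therefore $p(0)>1/2$. The left side is strictly below $p(0)$ when $U(t_0)$ is large enough, because $p(U)$ is then close to zero. This event has positive probability, so $1-e^{-2z^2}<p(0)$. By the portmanteau theorem,

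$$
\limsup\mathrm{pr}(T<\infty)\le P(\max V\ge z)=1-p(0)<e^{-2z^2}.\qquad∎
$$

## Appendix B. Proofs for Sections 2–4

### B.1. Proof of Theorem 2.1(a)

Suppose that the claim is false. Then there is a sequence of populations with $m\to\infty$, $\alpha_{m,k}\le1/8$ and $\mathrm{pr}(T<\infty)>\alpha_{m,k}$.

Since $e^{-2(1.01)^2}>1/8$, eventually $k\ge1.01\sqrt n$. Proposition 5.2 then forces

$$
n\ge\max_to_t>\varepsilon k^2\ge\varepsilon n.
$$

Along a subsequence, $k/\sqrt n$ tends to a finite $z\ge1.01$. Proposition 5.3 gives $\limsup\mathrm{pr}(T<\infty)<e^{-2z^2}=\lim\alpha_{m,k}$, a contradiction. ∎

### B.2. Proof of Theorem 2.1(b)

By Proposition 5.1 it suffices to bound $\beta_{m,k}$. Under complete randomization, $M_j:=S_j/(n-j)$ is a martingale for $j<n$. Its $j$th increment is $(s_j+M_{j-1})/(n-j)$, which has conditional range at most $2/(n-j)$. By Hoeffding's lemma, for each $\lambda>0$,

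$$
\exp\{\lambda M_j-\lambda^2Q_j/2\},\qquad Q_j:=\sum_{i=n-j}^{n-1}i^{-2},
$$

is a supermartingale that starts at one.

Suppose that $S_j>2k-\sqrt r$, where $r:=n-j$. Since $S_j\le r$ and $\sqrt r\le k$, we have $r\ge k+1$. With $\kappa:=(k+2)/(k+1)$, this gives

$$
Q_j\le\kappa\sum_{i=r}^{n-1}\frac1{i(i+1)}=\kappa\Big(\frac1r-\frac1n\Big).
$$

Put $B:=2k-\frac38\sqrt n$ and $\lambda:=2B/\kappa$. The inequality $\sqrt r\le\frac38\sqrt n+\frac{2r}{3\sqrt n}$ gives $M_j>B/r-2/(3\sqrt n)$. Hence

$$
\lambda M_j-\frac{\lambda^2Q_j}2\ge\frac{2B}{\kappa n}\Big(B-\frac23\sqrt n\Big)=\frac2\kappa\Big(2z-\frac38\Big)\Big(2z-\frac{25}{24}\Big).
$$

The maximal inequality for nonnegative supermartingales proves the first claim.

Now let $z\ge1.36$. If $k\ge7$, the last expression exceeds $6.99$, and $e^{-6.99}<0.001$. If $k=2,3,4,5,6$, then $m\le1,2,4,6,9$ respectively, and $k=1$ is impossible. In each of these cases $2k\ge m+\sqrt m$. Since

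$$
S_j+\sqrt r\le\min(r,n-r)+\sqrt r\le m+\sqrt m,
$$

we then have $\beta_{m,k}=0$. ∎

### B.3. Proof of Corollaries 2.1 and 3.1

For each $w$, replace $Y_i(w)$ by its rank among the $n$ values, breaking ties in a fixed way. The new population has equal marginals. Let $N_j(w)$ be the number of units in arm $w$ with rank at most $j$. For this population,

$$
mD^+=\max_j\{N_j(1)-N_j(0)\},\qquad mD^-=\max_j\{N_j(0)-N_j(1)\}.
$$

Without ties, this $D^+$ is the statistic $K^+$ of the original population. Under the isotone coupling, the two ranks of each unit agree. Corollary 2.1 follows from Theorem 2.1(a).

In Corollary 3.1, statement (i) is the event $\max(D^+,D^-)<k/m$. It implies (ii) by summation by parts.

For (iii), with probability at least $1-2\bar\alpha_{m,k}$ we have $|N_j(1)-N_j(0)|\le k-1$ for all $j$. With $u=y_j(0)$, it is always true that

$$
m\hat F_0(u-)\le N_j(0)\le m\hat F_0(u),\qquad X_{(N_j(1))}\le y_j(1)\le X_{(N_j(1)+1)}.
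$$

Combining these inequalities gives (iii). ∎

### B.4. Proof of Proposition 4.1

Define $Z_t$ as in Section 5.1. Form a multigraph whose $j$th vertex is the pair of times $\{2j-1,2j\}$, and in which each unit is an edge joining its opening and closing times. Every vertex has degree two.

Orient each cycle, so that every vertex is the tail of one edge and the head of one edge. Let $S'_j$ and $S''_j$ be the sums of the signs of the edges whose tail, respectively head, is at most $j$. Each is a simple random walk, and $Z_{2j}=S'_j+S''_j$. By parity, $Z_t$ can first reach $2k$ only at an even time $2J$. Put $J=\infty$ if it never does.

Let $h_j(x):=1+\sum_yb_{n-j}(y)\,\mathrm{sgn}(x+y-k)$. This function is nonnegative and nondecreasing, and

$$
h_j(k+y)+h_j(k-y)=2,\qquad h_j(x)=\tfrac12\{h_{j+1}(x+1)+h_{j+1}(x-1)\}.
$$

Thus $H_j:=\frac12\{h_j(S'_j)+h_j(S''_j)\}$ is nonnegative and equals one at $j=J$.

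An increment of $h_j(S'_j)$ or $h_j(S''_j)$ is one sign multiplied by a nonnegative coefficient that does not depend on that sign. The indicator $1\{J>j\}$ is nonincreasing in every sign. As in Lemma 5.1,

$$
\mathbb P(J<\infty)\le\mathbb E\,H_{J\wedge n}\le h_0(0)=2\,\mathbb P(\Sigma>k)+\mathbb P(\Sigma=k).
$$

By the reflection principle, the right side is $\mathbb P(\max_jS_j\ge k)$. Without effects or ties, $Z/2$ is a simple random walk, and equality holds. ∎
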